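# Flow Width: A Gap-ETH Dichotomy for Approximate Inference in Bounded In-Degree Bayesian Networks with Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact inference is efficient when treewidth is small, and sampling is efficient when the observations are few and noisy. We determine which other structures admit efficient approximation when a network may contain determinism. A *structure* specifies a directed acyclic graph of in-degree at most $\Delta$, the observed variables, and the variables whose tables must be free of zeros. Networks on it have domains of size at most $N$ and probabilities that are multiples of $1/N$. We define the *flow width* $\kappa$ of a structure by routing active trails. We show that the probability of the evidence can be approximated within relative error $\varepsilon$ in $C\,N^{g(\kappa,\Delta)}\varepsilon^{-2}$ randomized steps, where $C$ depends only on the structure. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), every structure with $\kappa$ above a constant multiple of $\Delta+1$ requires time $N^{\Omega(\kappa)}$. Under that hypothesis, a class of structures of bounded in-degree therefore has a bounded exponent exactly when it has bounded flow width.

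## 1 Introduction

Lauritzen and Spiegelhalter [11] showed that inference in a Bayesian network is efficient when its graph has small treewidth. Dagum and Luby showed that even approximation is NP-hard in general [4], but that sampling succeeds when probabilities are not extreme and the observations are few [5]. Many models satisfy neither condition. A typical example is a large, partly deterministic mechanism observed through many noisy sensors.

Butz, Yan and Madsen [2] studied the meaning of the potentials built during inference. Each is a conditional probability table from which the evidence selects entries. They use d-separation to decide whether this table is guaranteed to agree with the joint distribution. That work suggests a quantitative question. When a potential disagrees with the joint distribution, how misleading can it be? An algorithm can safely discard most of a large potential only if it knows the answer.

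In this paper, we measure the disagreement by a quantity called *slack*, and we control slack by routing active trails. This leads to a parameter, *flow width*, and an algorithm, *Potential Search* (PS). For bounded in-degree and probabilities written in unary, bounded flow width gives approximation in polynomial time, up to a factor depending only on the structure (Theorem 2). Under Gap-ETH, no other structures of bounded in-degree have this property (Theorems 3 and 4). These results hold for every choice of the variables whose tables may contain zeros.

## 2 Inference

Let $B$ be a directed acyclic graph on a set $U$ of $n$ discrete variables. Each $v$ has a set $P(v)$ of at most $\Delta$ parents and a conditional probability table (CPT) $p(v|P(v))$. The variables in $E\subseteq U$ are observed to take value $e$. A set $T\subseteq U$ of variables is designated *soft*. We call $(B,E,T)$ a *structure*.

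A network on this structure has *resolution* $N$ if all domains have size at most $N$, all CPT entries are multiples of $1/N$, and no CPT of a soft variable contains a zero. The other variables may be deterministic. The case $T=E$ describes an arbitrary mechanism with noisy observations. If all domains have size at most $N$ and all nonzero entries are at least $1/N$, then rounding to resolution $O(nN/\varepsilon)$ preserves zeros and changes $p(e)$ by a factor $1\pm\varepsilon$.

We make the usual reductions. Arcs leaving $E$ are deleted after the observed values are substituted, variables with no path to $E$ are removed, and components are treated separately. Thus $B$ is connected, the variables of $E$ are sinks, and every variable has a directed path to $E$, possibly of length zero.

A set $D\subseteq T$ *kills* $v$ if every directed path from $v$ to $E$ meets $D$. In particular, $D$ kills its own members. Variables that are not killed are *live*. Every parent of a live variable is live or belongs to $D$.

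A network of resolution $N$ can be written as
$$v=g_v(P(v),\omega_v),$$
with independent noises $\omega_v$ uniform on $\Omega_v=\{1,\dots,N\}$. We call such a family of functions a *system*, also when the $\Omega_v$ are smaller sets. For $D\subseteq T$, a *$D$-solution* consists of a noise vector and a value for each variable in $D$. When the remaining variables are computed from these, each variable of $E-D$ must take its observed value. Let $S_D$ be the set of $D$-solutions. The members of $S=S_\emptyset$ are *solutions*, and $p(e)=|S|/N^n$.

**Lemma 1.** *In a network of resolution $N$, $|S_D|\le N^{2|D|}|S|$ for every $D\subseteq T$.*

*Proof.* Take a $D$-solution and reset the sinks in $D\cap E$ to their observed values. For each $v\in D$, replace $\omega_v$ by a noise value that produces the assigned value of $v$. One exists because $v$ is soft. The result is a solution. It determines the original $D$-solution once the old noises on $D$ and the old values on $D\cap E$ are given. ∎

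A system is *$M$-isolated* if its domains and noise sets have size at most $M$ and
$$|S_D|\le M^{|D|+1}\qquad\text{for all } D\subseteq T. \tag{1}$$
We will reduce approximation to finding solutions of isolated systems.

## 3 Understanding Tractability

We first review what is known about structure and tractability.

Under complexity assumptions, large treewidth makes exact inference hard [3,10]. Marx [15] obtains nearly tight lower bounds for constraint satisfaction from concurrent flows. These results allow unrestricted constraints, so they do not account for noise. Kwisthout [9] studies parameters that make approximation tractable. Bayer et al. [1] split a network into conditionally independent parts and choose between summation and sampling in each. Divide-and-conquer sequential Monte Carlo [8,13] merges samples along a given tree. To our knowledge, no earlier work characterizes the tractable structures when only specified variables are noisy.

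Our parameter uses a variant of Shachter's Bayes-ball walk [19]. The directed graph $\Gamma$ has vertices $v^\downarrow$ and $v^\uparrow$ for each variable $v$, and the following arcs:

- $u^\downarrow\to v^\downarrow$ and $v^\uparrow\to u^\uparrow$, for each arc $(u,v)$ of $B$;
- a *peak* $v^\uparrow\to v^\downarrow$, for each $v$;
- a *turn* $v^\downarrow\to v^\uparrow$, for each $v$.

A *route* with ends $u,v$ is a simple path from $u^\downarrow$ to $v^\uparrow$, together with a *witness* for each of its turns. A witness is a directed path in $B$ from the turning variable to $E$. It certifies that a collider is active. A route places one unit of *load*

- on each of its two ends;
- on the parent $u$, whenever it traverses an arc $(u,v)$ of $B$ in either direction;
- on each soft variable of each witness.

The *flow width* $\kappa$ is the largest number for which some random route has independent, identically distributed ends and places expected load at most $1/\kappa$ on every variable. The maximum exists by compactness.

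Load on a parent accounts for its limited domain. Load on a witness accounts for the limited likelihood ratio that a soft variable can transmit. When $T=\emptyset$, witnesses are free, and we recover a concurrent flow problem of the kind used to bound treewidth [12,15].

**Lemma 2.** *Suppose the undirected graph underlying $B$ has a tree decomposition in which each bag, apart from at most $j$ exceptional variables, is killed by at most $j$ soft variables. Then $\kappa\le 2j(\Delta+2)$.*

*Proof.* Let $\mu$ be the distribution of the ends. Some bag leaves only components of measure at most $1/2$, so the route visits this bag with probability at least $1/2$. A visit to an exceptional variable loads it or one of its parents. From any visited variable, the route leads down to a turn, forwards or backwards, and the witness continues to $E$. Every soft variable on this path is loaded. Hence a visit to a killed variable loads the killing set. So at most $j(\Delta+2)$ variables carry total expected load at least $1/2$. ∎

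For example, take arbitrary networks $H_1,\dots,H_r$. Add arbitrary networks $G_1,\dots,G_{r-1}$, where $G_i$ reads from $H_i$ and $H_{i+1}$ and ends in one soft observation. There are no other observations. Each bag $H_i\cup G_{i-1}\cup G_i$ is killed by two observations. For bounded in-degree, $\kappa$ is thus bounded, although the treewidth and $|E|$ are not.

The location of zeros matters. Direct an $r\times r$ grid rightwards and downwards, and give its final corner $r$ soft observed children. If the corner is soft, Lemma 2 gives $\kappa\le 8$. If no grid variable is soft, choose both ends uniformly on the antidiagonal. Join them along a row and a column, and send the witness to a random child. All expected loads are $O(1/r)$, so $\kappa=\Omega(r)$.

## 4 Potential Structure

Throughout Sections 4–6, fix an $M$-isolated system with $M\ge2$, and fix one of its solutions. We call the noises and values of this solution *true*. Logarithms in these sections have base $M$.

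Let $C,Y\subseteq U$ and $D\subseteq T$. A *trial* chooses a noise for each variable of $C$ and a value for each variable of $(C\cap D)-Y$. Variables in $Y$ or outside $C$ hold their true values. The remaining variables of $C$ are computed. The trial *passes* if $g_v$ returns the true value of $v$ for every live $v\in C\cap(E\cup Y)$. Let $\#(C,Y,D)$ count the passing trials.

Up to normalization, $\#(C,Y,\emptyset)$ is an entry of the potential obtained by multiplying the CPTs of $C$, entering the evidence and summing out $C-Y$. It counts the explanations that this potential regards as being as good as the true one. We define the *slack*
$$\sigma(C,Y)=\max_{D\subseteq T}\big(\log\#(C,Y,D)-|D|\big).$$
Slack is nonnegative and depends on $Y$ only through $Y\cap C$. By (1), $\sigma(U,\emptyset)\le1$.

Write $|D|_C$ for $|D|$ if $C$ meets $Y$, and for $|D\cap C|$ otherwise. In the second case the count depends only on $D\cap C$. Thus, in both cases,
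$$\log\#(C,Y,D)\le\sigma(C,Y)+|D|_C. \tag{2}$$
Changing the noises of killed variables does not affect live ones. Hence (2) gives
$$\sum_{v\in C\text{ killed by }D}\log|\Omega_v|\le\sigma(C,Y)+|D|_C. \tag{3}$$

**Lemma 3.** *Let $X_1,\dots,X_j$ be disjoint subsets of $C$, and let $Y_i\supseteq Y\cap X_i$. Suppose that, for each $i$, every arc from $X_i-Y_i$ to $C-X_i$ ends in a variable killed by $D_0$. Then*
$$\sum_i\sigma(X_i,Y_i)\le\sigma(C,Y)+|D_0|_C.$$

*Proof.* Let $D_i$ attain $\sigma(X_i,Y_i)$, and put $D=D_0\cup\bigcup_iD_i$. Enlarging $D_i$ to $D$ cannot decrease the count, since the added variables can be assigned their computed values.

Take one passing trial for each $(X_i,Y_i,D)$. Combine them into a trial for $(C,Y,D)$, making all unspecified choices true. We claim that each variable that is live or in $D$ has its value from trial $i$ if it lies in $X_i$, and its true value otherwise.

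This follows in topological order. A live variable of $C$ outside $X_i$ has no parent in $X_i-Y_i$. So each live variable of $C$ sees the same parent values as in its own trial, or only true values if it lies in no $X_i$. A live variable of $X_i\cap Y_i$ then computes its true value, because trial $i$ passes.

The combined trial therefore passes, and the combination is injective. Thus $\prod_i\#(X_i,Y_i,D_i)\le\#(C,Y,D)$. Apply (2). ∎

Lemma 3 says that many nearly separate potentials must share one allowance of slack. Taking $j=1$ shows that enlarging $Y$ never increases slack.

Now suppose $C\cap Y=\emptyset$. Call a variable *anchored* if it has a directed path to $E$ inside $C$. The *blocks* of $C$ are the connected components of the anchored variables, together with each remaining variable as a singleton.

**Lemma 4.** *If $C\cap Y=\emptyset$, the slack of any union of blocks of $C$ is the sum of their slacks.*

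*Proof.* The test at an observed variable depends only on choices made in its block. The count is therefore a product over blocks. The factor of a block depends only on the members of $D$ in that block, so the maximization separates. ∎

A *plan* consists of a set $Y$ of *terminals* and a sequence of disjoint *layers* $C_1,C_2,\dots$, such that every parent of a variable in $C_i$ lies in $Y\cup C_1\cup\dots\cup C_i$. Empty layers are ignored, and $A$ denotes the union of the layers. At most $|Y|$ layers contain terminals, so
$$\sum_i|D|_{C_i}\le(|Y|+1)|D|. \tag{4}$$

## 5 Finding Separators

Fix an integer $k\ge\max(\kappa,1)$, and put $\tau=1/100$ and $\rho=1/(400k)$. Given prices $\pi(v)\ge0$, let $h(v)$ be the least total price of the soft variables on a directed path from $v$ to $E$. Along a cheapest path, $h$ does not increase.

**Lemma 5.** *Let $\mu$ be a distribution on $U$ with every $\mu(v)\le1/(4k)$. There are prices of total $k$ and intervals $I(v)=[l(v),r(v)]$ such that:*

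*(a) $|I(v)|\le h(v)$;*

*(b) $l(v)\le l(u)+\pi(u)$ and $r(v)\ge r(u)-\pi(u)$ for every arc $(u,v)$;*

*(c) the sets $\{v:l(v)=0\}$ and $\{v:r(v)\ge\tau\}$ both have measure at least $\rho$.*

*Proof.* In $\Gamma$, give both copies of an arc $(u,v)$ length $\pi(u)$. Give peaks length zero and the turn at $v$ length $h(v)$. Let $d(u,v)$ be the distance from $u^\downarrow$ to $v^\uparrow$. Reversing a walk and exchanging the two copies shows that $d$ is symmetric. The peaks give the triangle inequality.

Every routing with ends drawn from $\mu$ loads some variable by at least $1/k$. By the minimax theorem, there are prices of total $k$ with $\mathbb E[\pi(u)+\pi(v)+d(u,v)]\ge1$ for independent $u,v\sim\mu$. Hence $\mathbb E\,d(u,v)\ge1/2$.

We need two facts about walks. First, a walk from some $u^\downarrow$ to some $v^\uparrow$ that visits $z$ has length at least $h(z)$, since it leads from $z$ down to a turn, forwards or backwards. Second, consider a simple path that turns only at variables $z$ with $h(z)\le\pi(z)$. Its length is at most twice the total price of the variables it visits. Indeed, $z$ pays only for the arc leaving $z^\downarrow$ and the arc entering $z^\uparrow$. Turns at $E$ suffice to join any two variables, so $d\le2k$.

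We claim that there are sets $U_1,U_2$, each of measure at least $\rho$, with $d\ge\tau$ on $U_1\times U_2$. Suppose not. By the first fact, $\{h\ge\tau\}$ has measure less than $\rho$.

Form a graph on $\{h<\tau\}$ from the arcs whose parent has price less than $\tau$. Its components are at mutual distance at least $\tau$. If all had measure less than $\rho$, they could be grouped into suitable $U_1,U_2$. So some component $W$ has measure at least $\rho$. The other components then have total measure less than $\rho$, and $\mu(W)\ge1/2$.

Restrict $\Gamma$ to the arcs of $W$, the peaks in $W$, and the turns at variables of $W$ that are observed or have price at least $\tau$. Every variable of $W$ reaches such a turn along its cheapest path. The restriction is therefore strongly connected. Its arcs have length less than $\tau$, and the second fact applies to it.

Choose a maximal subset of $W$ whose distinct members are at distance at least $5\tau$. Suppose it has two or more members. Each member then starts a simple path in the restriction with length in $[\tau,2\tau)$. This path visits variables of total price at least $\tau/2$. Two such paths share no variable, since otherwise their starts would be at distance less than $2\tau+\tau+2\tau$. In either case the subset has at most $200k$ members.

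Some ball of radius $5\tau$ consequently has measure at least $\rho$. By our supposition, all but $\rho$ of the measure lies within $6\tau$ of its centre. This gives $\mathbb E\,d\le12\tau+4k\rho<1/2$, a contradiction.

Finally, let $l(v)$ and $r(v)$ be the distances in $\Gamma$ from $\{u^\downarrow:u\in U_1\}$ to $v^\downarrow$ and $v^\uparrow$. The arcs of $\Gamma$ give $l(v)\le r(v)$, (a) and (b). The sets $U_1$ and $U_2$ give (c). ∎

Fix these prices and intervals, and fix a plan. For $\lambda>0$, define
$$D_\lambda=\{z\in T: h(z)-\pi(z)<\lambda\le h(z)\}.$$
This set kills every $v$ with $h(v)\ge\lambda$, because on any path from $v$ to $E$ the last variable with $h\ge\lambda$ belongs to it.

A *level* is a real number $\theta$ that is not an endpoint of any $I(v)$. Let $Z_\theta$ consist of the variables $u$ with an endpoint within $\pi(u)$ of $\theta$, and the observed variables whose intervals contain $\theta$. Since $h(v)\le\pi(v)$ on $E$,
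$$\int_0^\infty|D_\lambda|\,d\lambda\le k,\qquad\int|Z_\theta|\,d\theta\le5k. \tag{5}$$
For an arc $(u,v)$ with $u\notin Z_\theta$, property (b) gives
$$l(u)<\theta\Rightarrow l(v)<\theta,\qquad r(u)>\theta\Rightarrow r(v)>\theta. \tag{6}$$
Hence, if $\theta\in I(v)$, every directed path from $v$ to $E$ meets $Z_\theta$.

A single level need not give a useful separator. Many variables can have intervals containing it, and killing them can require many soft variables. We therefore use several levels at once. For $X,Z\subseteq U$, put
$$\mathrm{cost}(X,Z)=\sum_i\sigma(C_i\cap X,\,Y\cup Z).$$

Consider a nonempty finite set of levels, with least member $\theta^-$ and greatest member $\theta^+$. Let $Z$ be the union of their sets $Z_\theta$. Their *window* is the set of variables with $I(v)\subset(\theta^-,\theta^+)$. A *$\lambda$-barrier* is such a set of levels, with an ordered partition of its window into *cells*, such that:

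1. every $v$ with $[\theta^-,\theta^+]\subseteq I(v)$ has $h(v)\ge\lambda$;
2. every parent of a variable in a cell lies in $Z$, in that cell, or in an earlier cell.

The cost of the barrier is the sum of $\mathrm{cost}(X,Z)$ over its cells $X$.

Call a pair $(X,Z)$ *$\lambda$-sealed* if every arc from $X-Z$ to $U-X$ ends in a variable with $h\ge\lambda$. For an interval $Q$, consider families of $\lambda$-sealed pairs whose sets $X$ are disjoint and contain only variables with $I(v)$ in the interior of $Q$. Let $f_\lambda(Q)$ be the greatest total cost of such a family, and put
$$F(Q)=\int_0^{|Q|}f_\lambda(Q)\,d\lambda.$$
The function $f_\lambda(Q)$ is nonincreasing in $\lambda$. Both $f_\lambda$ and $F$ are superadditive over disjoint subintervals. Applying Lemma 3 to each layer, and then (4), gives
$$f_\lambda(Q)\le\sum_i\sigma(C_i,Y)+(|Y|+1)|D_\lambda|. \tag{7}$$

For $0<\eta\le1$, define $K(0,\eta)=64/\eta$ and $K(a,\eta)=208\,K(a-1,\eta/16)/\eta$.

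**Lemma 6.** *Let $Q$ be an interval and $\lambda=|Q|/K(a,\eta)$. Let $\Theta\subseteq Q$ be a set of levels of measure at least $\eta|Q|$. Suppose that, for every $\theta\in\Theta$, at most $a$ members of $Z_\theta$ have $h<\lambda$. Then there is a $\lambda$-barrier with at most $2^a$ levels, all in $\Theta$, and cost at most $K(a,\eta)F(Q)/|Q|$.*

*Proof.* We use induction on $a$. Call $I(v)$ *relevant* if $h(v)<\lambda$. If some $\theta\in\Theta$ lies in no relevant interval, then $\{\theta\}$ is a barrier of cost zero. This must occur when $a=0$, because a cheapest path from a variable whose interval contains $\theta$ meets $Z_\theta$.

Otherwise, take a minimal cover of $\Theta$ by inclusion-maximal relevant intervals. Each has length less than $\lambda$. Alternate members of the cover are disjoint, so a disjoint subfamily covers measure at least $\eta|Q|/2$ of $\Theta$. From this subfamily, discard every $J$ such that

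- $J$ is not contained in $Q$; or
- $\Theta$ has density less than $\eta/8$ in $J$; or
- $F(J)/|J|>8F(Q)/(\eta|Q|)$.

Each rule loses measure at most $\eta|Q|/8$ of $\Theta$. The remaining intervals thus have total length at least $\eta|Q|/8$.

Put $K'=K(a-1,\eta/16)$. For a remaining $J=I(v)$, put $\lambda_J=|J|/K'$ and follow a cheapest path from $v$ to $E$. If it reaches a variable with $h<\lambda_J$, remove the interval of the first such variable from $\Theta\cap J$. The remaining levels have density at least $\eta/16$ in $J$. For each of them, (6) shows that the path contains a member of $Z_\theta$ with $\lambda_J\le h<\lambda$. So at most $a-1$ members of $Z_\theta$ have $h<\lambda_J$. By induction, $J$ contains a $\lambda_J$-barrier of cost at most $8K'F(Q)/(\eta|Q|)$.

For $\ell=\lambda/2,\lambda/4,\dots$, let $n_\ell$ count the remaining intervals with $\ell<|J|\le2\ell$. Group these, from left to right, into $\lfloor n_\ell/3\rfloor$ triples of consecutive intervals. For each triple, unite the levels of the barriers in its first and third intervals. List the cells of those two barriers, followed by one new cell $X$ containing the rest of the new window.

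The result is a $\lambda$-barrier. Its span strictly contains the middle interval, which is maximal among relevant intervals. This gives condition 1. Condition 2 follows from (6).

Moreover, $(X,Z)$ is $(\ell/K')$-sealed. Let $\theta_1$ be the greatest level of the first barrier and $\theta_2$ the least level of the other. Every $u\in X$ has $r(u)>\theta_1$ and $l(u)<\theta_2$. If $u\notin Z$, its children inherit both inequalities. A child outside $X$ must therefore lie outside the new window, so its interval contains the span of one of the two old barriers. That child has $h\ge\ell/K'$.

For fixed $\ell$, the new cells are disjoint. We also have
$$\sum_\ell\ell\lfloor n_\ell/3\rfloor\ge\frac{\eta|Q|/16-2\lambda}{3}\ge\frac{\eta|Q|}{96}.$$
In particular, some triple exists. If $c$ is the least cost of a new cell, then
$$F(Q)\ge\sum_\ell\frac{\ell}{2K'}\,f_{\ell/K'}(Q)\ge\frac{c\,\eta|Q|}{192K'}.$$
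Choose a triple attaining $c$. Enlarging $Z$ does not increase the cost of the old cells. The total cost is thus at most $(192+8+8)K'F(Q)/(\eta|Q|)$. ∎

## 6 Potential Search

The algorithm keeps a short list of candidates for every plan. It enumerates small partial solution sets and lets the data select the decomposition, an idea we take from Marx [16]. Its analysis follows the separator recursion of Robertson and Seymour [18], with barriers in place of vertex separators.

Define the following constants, in order:
$$a=3000k,\qquad K=K(a,1/2),\qquad b=a2^a,\qquad s=8b/\rho+2\Delta+2,$$
$$\Lambda=\frac{\rho}{10^4Ks},\qquad q=\frac{kK}{\Lambda},\qquad t=2qs,\qquad w=\frac{32t}{\rho}.$$
All but $\Lambda$ are integers, as is $\tau/\Lambda$. We have $ws\le(\Delta+1)^3\,2^{O(k^2)}$.

A *record* for a plan gives a value to each terminal and a noise to each variable of $A$. It determines the values on $A-Y$. It is *consistent* if each $g_v$ with $v\in A$ returns the recorded value when $v\in Y$, and the observed value when $v\in E$.

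To *prune* a set of records, first discard the inconsistent ones. Arrange the rest in a tree that branches on the terminal values, then on the noises of $C_1$, then on those of $C_2$, and so on. Keep a record if the product of the branching numbers on its path is at most $M^{ws}$. The reciprocals of these products sum to one, so at most $M^{ws}$ records survive.

**Algorithm 1.** PS

> Give the plan with no terminals and no layers the empty record; all other lists are empty.
>
> Repeat $(n+1)(ws+2)$ times, reading the lists of the previous round:
>
> > For each plan with $|Y|\le s$:
> >
> > > For each pair of plans, with layer unions $A'$ and $A''$, such that $\prod_{v\in A-A'-A''}|\Omega_v|\le M^{2ws}$:
> > >
> > > > Form all records that copy the noises on $A\cap A'$ from a record of the first list, copy those on $(A\cap A'')-A'$ from a record of the second, and are otherwise arbitrary.
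> > >
> > > Prune the set of records formed, and make the result the new list.
>
> Return the list of the plan with no terminals and the single layer $U$.

To analyse PS, define the *weight* of a plan as
$$\Phi=w|Y|+\sum_i\sigma(C_i,Y).$$
If $\Phi\le ws$, the true record survives pruning whenever it is formed. Indeed, its first branching number is at most $M^{|Y|}$, and its branching number at $C_i$ is at most $\#(C_i,Y,\emptyset)$.

Call a variable *light* if some set of at most $q$ soft variables kills it. A plan is *controlled* if there is a set $G$ of light variables with the following properties.

- (C1) $G\cap E\subseteq Y$, and all children of variables in $G-Y$ belong to $G$.
- (C2) Each layer $C$ has a *host* $(\hat C,\hat Y)$. This means that $C\subseteq\hat C$, $\hat Y\cap C\subseteq Y$, $\sigma(\hat C,\hat Y)\le t$, and every arc from $C-Y$ to $\hat C-C$ ends in $G$.

By (C1), every path from $G$ to $E$ meets $G\cap Y$. So $G$ is killed by at most $q|Y|$ soft variables. Applying Lemma 3 inside a host gives
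$$\sigma(C,Y)\le t+q|Y|\le2t\qquad\text{whenever }|Y|\le2s. \tag{8}$$
A plan is *admissible* if it is controlled and $\Phi\le ws$. In particular, it then has $|Y|\le s$.

**Lemma 7.** *For every admissible plan with $A\ne\emptyset$, there are two admissible plans, possibly equal, with layer unions $A',A''\subseteq A$ and $\prod_{v\in A-A'-A''}|\Omega_v|\le M^{2ws}$. Each has either a smaller layer union or weight at most $\Phi-1$.*

*Proof.* Suppose first that $\Phi\le ws/2$. Remove any variable $v$ from its layer, and add $v$ and $P(v)$ to the terminals. The same $G$ and hosts control the new plan. By Lemma 3, no slack increases. The weight grows by at most $w(\Delta+1)\le ws/2$. Use this plan twice.

Now suppose $\Phi>ws/2$.

*Choosing a barrier.* Put mass $w$ on each terminal. In each layer without terminals, put the slack of each block on one variable of that block. By Lemma 4 and (8), the total mass $\Phi_0$ satisfies
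$$\Phi\ge\Phi_0\ge\Phi-2ts\ge ws/4.$$
No variable has mass above $w$. The normalized distribution thus has atoms at most $4/s\le1/(4k)$, and Lemma 5 applies.

Divide $(0,\tau)$ into intervals of length $\Lambda$. By (5) and (7), their values of $F$ sum to at most $\Lambda ws+(s+1)k$. Markov's inequality gives one interval $Q$ with
$$F(Q)/\Lambda\le300\big(\Lambda ws+(s+1)k\big),\qquad\int_Q|Z_\theta|\,d\theta\le1500k\Lambda.$$
At least half of $Q$ consists of levels with $|Z_\theta|\le a$. Lemma 6 yields a $(\Lambda/K)$-barrier in $(0,\tau)$ with $|Z|\le b$ and cost at most
$$300K\big(\Lambda ws+(s+1)k\big)\le0.96t+0.03t\le t. \tag{9}$$

Partition the variables outside its window into
$$R=\{l>\theta^-,\ r>\theta^+\},\qquad L=\{l<\theta^-,\ r<\theta^+\},\qquad O=\{l<\theta^-,\ r>\theta^+\}.$$
Every variable of $O$ has $h\ge\Lambda/K$. By (5), some $D_\lambda$ with $0<\lambda\le\Lambda/K$ has size at most $q$, and this set kills $O$. So the variables of $O$ are light. Also, by (3) and (4),
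$$\sum_{v\in A\cap O}\log|\Omega_v|\le ws+(s+1)q\le2ws. \tag{10}$$

*The two plans.* We describe the right plan. The left plan is symmetric, with $L$ in place of $R$. The terminals of the right plan are
$$Y'=Z\cup\{y\in Y:l(y)>\theta^-\}.$$
Treat $R$ as a last cell after those of the barrier. The layers are the sets $X\cap C_i$, ordered first by the cell $X$ and then by $i$. Condition 2 for barriers and (6) show that this is a plan. The left and right plans together cover $A-O$, so (10) gives the required bound on the uncovered noise.

*Control.* Put $G'=(G\cap R)\cup O$. By (6), the children of variables in $R-Z$ lie in $R\cup O$, and the children of variables in $O-Z$ lie in $O$. Also $O\cap E\subseteq Z$ and $Y\cap R\subseteq Y'$. These facts give (C1).

A layer inside the window, with the set $Y'$, is its own host by (9). A layer $C\cap R$ keeps the host $(\hat C,\hat Y)$ of $C$. To check this, take an arc from $(C\cap R)-Y'$ to $\hat C-(C\cap R)$. It ends in $O$ or in $R-C$. In the latter case it ends in $G\cap R$, by (C2) for $C$. Thus the right plan is controlled. Since $|Y'|\le s+b\le2s$, (8) applies to its layers.

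*Weight.* At most $s+b$ old layers $C$ meet $Y\cup Z$. For each of them, the new layer $C\cap R$ has slack at most $2t$.

Consider any other old layer, and let $\theta$ be $\theta^-$ or $\theta^+$. No anchored variable of this layer has $\theta$ in its interval, since its path to $E$ inside the layer would meet $Z$. By (6) and connectedness, each anchored block lies on one side of $\theta$. Hence $C\cap R$ is a union of blocks. By Lemma 4, its slack equals the mass placed on it.

The retained old terminals and these blocks all have $l>0$. By Lemma 5(c), they carry mass at most $(1-\rho)\Phi_0$. (For the left plan they have $r<\tau$, and the same bound holds.) The new weight is therefore at most
$$(1-\rho)\Phi_0+wb+t+2t(s+b).$$
Here $\rho\Phi_0\ge\rho ws/4$, while $wb\le\rho ws/8$ and $t+2t(s+b)+1\le4ts=\rho ws/8$. The new weight is at most $\Phi-1$. ∎

## 7 Theoretical Foundation

We now establish the completeness of PS, the approximation guarantee, and the lower bound. A subscript $B$ marks a constant that depends only on the structure and $k$.

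**Theorem 1.** *On any system with domains and noise sets of size at most $M$, PS runs in $O_B(M^{6ws})$ steps and returns only solutions. If the system is $M$-isolated and $\kappa\le k$, it returns all solutions.*

*Proof.* The numbers of plans and rounds are $O_B(1)$. Each pair of lists produces at most $M^{5ws}$ records, and pruning requires only evaluation and sorting. A consistent record of the final plan is a solution.

For completeness, fix any solution as the true one. Give an admissible plan the rank $|A|(ws+2)+\lceil\Phi\rceil$. We claim that its true record is in its list after every round whose number exceeds its rank. If $A=\emptyset$, the record is formed from the empty record in every round. Otherwise Lemma 7 provides two admissible plans of smaller rank from which it is formed. In both cases it survives pruning.

The final plan is admissible, with $G=\emptyset$ and host $(U,\emptyset)$, because $\sigma(U,\emptyset)\le1$. Its rank is less than the number of rounds. ∎

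The next proof combines random isolation, in the spirit of Valiant and Vazirani [20], with the passage from counting to sampling of [7].

**Theorem 2.** *Let a structure have in-degree at most $\Delta$ and flow width at most the positive integer $k$. Given a network of resolution $N$ on it and $0<\varepsilon<1$, a randomized algorithm approximates $p(e)$ within relative error $\varepsilon$, with probability at least $2/3$, in*
$$O_B\big(N^{g}\varepsilon^{-2}\big)\ \text{arithmetic steps},\qquad g=(\Delta+1)^3\,2^{O(k^2)}.$$
*If $p(e)>0$, it can also approximate any specified posterior $p(X=x|e)$ within additive error $\varepsilon$.*

*Proof.* If $N$ is below a constant depending on $B$, compute exactly. Otherwise put $m=\lfloor\log_2N\rfloor+1$.

*A rough estimate.* Order the variables, and consider vectors $(d_1,\dots,d_n)$ of powers of two that are at most $N$. There are $m^n$ of them. For each vector, repeat the following $2^{n+3}$ times. Retain each noise value of the $i$th variable independently with probability $1/d_i$, and run PS on the resulting system with $M=N^2$. Report the largest product $d=\prod_id_i$ for which a solution is found, or zero if none is found.

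A run finds a solution with probability at most $|S|/d$. Put $H=10\cdot2^{n+3}m^n$. By a union bound, the report exceeds $H|S|$ with probability at most $1/10$.

Suppose $S\ne\emptyset$, and arrange its members in a tree of prefixes. Work from the last coordinate to the first. At coordinate $i$, classify the prefixes of length $i-1$ by the integer part of the binary logarithm of their number of children. Keep the class with the most leaves. This leaves at least $|S|/m^n$ solutions, and all branching numbers at coordinate $i$ lie in some range $[d_i,2d_i)$. For this vector, $|S|\le(2m)^nd$.

Descend this tree through retained values. Each step succeeds with probability at least $1/2$, so a solution is retained with probability at least $2^{-n}$. By Lemma 1, the expected number of retained $D$-solutions is at most $(2m)^nN^{2|D|}$. By Markov's inequality and a union bound over $D$, with probability at least $1-2^{-n-1}$ all these numbers are at most
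$$2^{2n+1}(2m)^nN^{2|D|}\le M^{|D|+1}.$$
By Theorem 1, each run with this vector succeeds with probability at least $2^{-n-1}$. The report is therefore within a factor $H$ of $|S|$ with probability at least $4/5$.

*Refinement.* Order the unobserved variables topologically. For a prefix $y$ of values, $p(e|y)$ is the probability of the evidence in a network on the same structure and of the same resolution. That network is obtained by substituting $y$ into the CPTs of the children.

Estimate $p(e|y)$ by the median of $O_B(\log N)$ rough estimates. With probability at least $9/10$, these medians are within a factor $H$ for all prefixes simultaneously. We compute each median only when it is first needed, and then store it.

Draw the unobserved variables in order. Choose each value with probability proportional to its CPT entry times the estimate for the extended prefix. Each value gets at least $H^{-2}$ times its posterior probability given the prefix. The importance weight of a complete draw thus has mean $p(e)$ and is at most $H^{2n}p(e)$.

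Averaging $O(H^{2n}\varepsilon^{-2})$ weights gives the estimate, by Chebyshev's inequality. The weighted frequency of $X=x$ gives the posterior. Each draw needs $O_B(N)$ medians, and $H^{2n}$ is a power of $\log N$ times a constant. The time bound follows from Theorem 1. ∎

We use Gap-ETH [6,14] in the following randomized form. There are constants $\alpha,\xi>0$ such that no bounded-error algorithm with running time $O(2^{\xi m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\alpha m$ clauses. By the linear reduction of [17], we may assume that each variable occurs a bounded number of times.

**Theorem 3.** *Assume randomized Gap-ETH. There is a constant $\gamma>0$ with the following property. For every structure with $\gamma\kappa\ge\Delta+2$, no bounded-error algorithm approximates $p(e)$ within a factor two, on all networks of resolution $N$ on that structure, in time $O_B(N^{\gamma\kappa})$.*

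*Proof.* As in [15], we embed a formula along a concurrent flow. Fix a random route attaining $\kappa$, and let $\mu$ be the distribution of its ends. Place each clause and each Boolean variable at an independent site drawn from $\mu$. For each occurrence of a variable in a clause, draw a route between their sites from the corresponding conditional distribution.

Every expected load is at most $3m/\kappa$. Each route depends on boundedly many others, so the variances are $O_B(m)$. With probability $1-o(1)$, all loads are at most $c=\lceil4m/\kappa\rceil$.

*The network.* A Boolean variable draws a fair bit at its site. A clause draws three fair bits and maps them onto its satisfying assignments. Every peak of every route draws a fair bit. Each variable of $B$ draws at most $3c$ bits in all.

The ends of a route supply the two bits for its occurrence, one from the Boolean variable and one from the clause. The route splits into directed segments, each running from an end or a peak down to a turn. Copy the bit at the top of each segment along that segment. Each turn *tests* whether its two bits are equal.

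An unobserved variable of $B$ outputs at most $c$ copied bits, padded to exactly $c$, and an alarm bit. An observed variable outputs only an alarm bit. The alarm is raised if a local test fails or a parent's alarm is raised. The evidence says that no observed alarm is raised.

Put $\beta=1+\lceil7/\alpha\rceil$. Each soft variable independently *malfunctions* with probability $2^{-\beta c}$, and then outputs a uniformly random value. The network has resolution $N=2^{(\beta+4)c+1}$, and its CPTs can be built in time $O_B(N^{\Delta+2})$.

*The gap.* Let $J$ be the total number of peaks. If the formula is satisfiable, the evidence occurs whenever nothing malfunctions and all drawn bits agree with a satisfying assignment. For large $m$, this gives
$$p(e)\ge2^{-6m-J-1}.$$

Suppose instead that every assignment violates at least $\alpha m$ clauses. Condition on the set $D$ of malfunctioning variables. Call a test *touched* if $D$ meets its witness or contains the parent in an arc of its two segments. At most $c|D|$ tests are touched. For the evidence to occur, the two drawn bits of every untouched test must be equal.

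At least $\alpha m$ routes have unequal bits at their ends, and each of them has a test with unequal drawn bits. Hence the evidence is impossible unless $c|D|\ge\alpha m$.

Omit the last test of each route. The remaining $J$ equalities between drawn bits are independent events of probability $1/2$. So the conditional probability of the evidence is at most $2^{-J+c|D|}$, and
$$p(e)\le\sum_{D\,:\,c|D|\ge\alpha m}2^{-\beta c|D|}\,2^{-J+c|D|}\le2^{\,n-7m-J}.$$

For large $m$, a factor-two approximation distinguishes the two cases. With $\gamma=\xi/(4(\beta+4))$, we have $N^{\gamma\kappa}=O_B(2^{\xi m})$, contradicting Gap-ETH. ∎

Call a class of structures *tractable* if there is one exponent $g$ such that, on each structure in the class, $p(e)$ can be approximated within relative error $\varepsilon$ in $O_B(N^g\varepsilon^{-2})$ randomized steps.

**Theorem 4.** *Assume randomized Gap-ETH. A class of structures of bounded in-degree is tractable if and only if its flow width is bounded.*

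*Proof.* ($\Leftarrow$) This is Theorem 2, and needs no hypothesis.

($\Rightarrow$) If the flow width is unbounded, some structure in the class has $\gamma\kappa\ge\max(g+1,\Delta+2)$. This contradicts Theorem 3. ∎

## 8 Conclusion

Active trails determine which variables are relevant to a query. We have shown that the rate at which they can be routed also determines whether the probability of the evidence can be approximated efficiently. This holds for every placement of observations and of possible zeros, given bounded in-degree, unary probabilities and, for the negative direction, Gap-ETH. The link is the slack of a potential, which bounds how many of its entries must be kept.

The result is a classification, and PS is not a practical algorithm. Its structure-dependent factor is superexponential in $n$, and its exponent is $2^{O(\kappa^2)}$ for fixed $\Delta$, against a lower bound of $\Omega(\kappa)$. Closing this gap, replacing Gap-ETH by ETH, and treating unbounded in-degree remain open.
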